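# Lower Bounds on Head Diversity in Infinitely Wide Transformers with Orthogonalized Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bordelon, Chaudhry and Pehlevan found that the heads of a $\mu$P transformer trained by SGD become identical as the head dimension $N\to\infty$. We ask how far this collapse extends to Muon-type optimizers, which orthogonalize the update of each full weight matrix. Under exact orthogonalization, we prove that every query/key step of size $\eta$ changes the attention logits by an amount whose variance across heads is of order $\eta^2$ as $N\to\infty$. The leading constant in our lower bound is an integer, a difference of ranks. The bound covers every layer of an unmasked, mean-pooled transformer, and the last layer of a transformer read out at one of three or more tokens. It assumes fixed batches and step count, a nonsingular token kernel, and a generic learning rate schedule with small sum. Momentum and SGD warm-up are allowed.

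We then damp singular values below $\varepsilon$ and locate the threshold. With Gaussian or zero initial matrices, heads collapse on every task if and only if $\varepsilon=N^{-o(1)}$. Necessity comes from a solvable two-head example. Under exact orthogonalization, its infinitely wide heads end up attending to different tokens at every learning rate.

## 1 Introduction

A transformer can be widened by adding heads or by enlarging each head. Bordelon, Chaudhry and Pehlevan [1] used dynamical mean field theory (DMFT) to show that these choices have different training limits. In the maximal update parameterization ($\mu$P) [2], sending $N\to\infty$ makes all heads in a layer compute the same attention matrix at each fixed step. Their derivation is for SGD, and they leave the limiting dynamics of adaptive optimizers open.

Collapse might appear to be independent of the optimizer, since the heads are exchangeable and each logit averages $N$ terms. We show that this reasoning fails for Muon [3, 4] in its idealized form, which sets every nonzero singular value of an update to one. The gradient of identical heads has lower rank than the gradient of slightly different heads. The extra singular directions describe differences between heads, and orthogonalization raises them to full size. Our contributions are as follows.

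1. We prove a deterministic inequality at finite width. When the token, query and key Gram matrices are nonsingular, a gap between ranks bounds the head variance of an orthogonalized step from below (Result 1).
2. We compute this gap and show that it is present at every step of training, for almost every learning rate schedule. For small total learning rate and a nonsingular token kernel, a positive gap gives a variance floor as $N\to\infty$ (Result 2).
3. We prove that collapse survives subpolynomial damping, $\varepsilon=N^{-o(1)}$, over any fixed number of steps (Result 3).
4. We solve an example with zero-initialized values in which any polynomially small $\varepsilon$ destroys collapse. When $\varepsilon\sqrt N\to0$, its heads specialize completely (Result 4).

### 1.1 Related Works

The closest work is [1], which builds on observations of Vyas et al. [5]. Yang and Littwin [6] obtain deterministic $\mu$P limits for sufficiently regular entrywise optimizers. Orthogonalization is neither entrywise nor continuous. With $N^{-1/2}$ logit scaling, heads already differ at initialization [7, 8], while Zhu and Li [9] match that scaling to $\mu$P by shrinking queries and keys. We keep the $\mu$P model and vary the optimizer.

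In solvable models trained by gradient methods, heads separate after a time logarithmic in the dimension [10], or stay coupled for a time logarithmic in their initial asymmetry [11]. Our floor appears in one step, however small the asymmetry is. Dragutinović et al. [12] observe that Muon trains the heads of linear attention simultaneously. Fan et al. [13] note that whole-matrix orthogonalization mixes heads, and advocate per-head filtering. We know of no earlier width-independent lower bound on head diversity under orthogonalized updates.

Our tools are classical: the polar decomposition and its discontinuity at changes of rank [14], matrix inequalities [15], and Gaussian concentration [16]. The idea of showing that a training map preserves null sets comes from work on saddle avoidance [17].

## 2 Parameterization and Optimizer

### 2.1 Model Scalings

We use the $\mu$P transformer of [1], with $L$ layers, $H\ge2$ heads, $S\ge2$ tokens and width $d=NH$. We divide its weights and preactivations by $\sqrt d$. All weights then start with independent $\mathcal N(0,1/d)$ entries, and hidden vectors have Euclidean norm of order one.

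Let $\mathrm{LN}(\mathbf x)=\Pi\mathbf x/(|\Pi\mathbf x|^2+\epsilon_{\rm LN})^{1/2}$, where $\Pi$ subtracts the mean coordinate and $\epsilon_{\rm LN}>0$ is fixed. Tokens are embedded as $\mathbf x^1_s=W^0\mathbf x_s$. Layer $\ell$ sets $z_s=\mathrm{LN}(\mathbf x_s^\ell)$ and splits $W_Qz_s,W_Kz_s,W_Vz_s\in\mathbb R^d$ into head blocks $q_{hs},k_{hs},v_{hs}\in\mathbb R^N$. It then computes

$$
A_{h,ss'}=H\,q_{hs}\cdot k_{hs'},\qquad \sigma_h=\mathrm{softmax}(A_h)\quad\text{(row by row)},
$$

$$
\tilde{\mathbf x}_s=\mathbf x^\ell_s+\beta W_O\Big(\sum_{s'}\sigma_{h,ss'}v_{hs'}\Big)_{h\le H},\qquad
\mathbf x^{\ell+1}_s=\tilde{\mathbf x}_s+\frac{\beta}{\sqrt d}W_2\,\phi\big(\sqrt d\,W_1\mathrm{LN}(\tilde{\mathbf x}_s)\big).
$$

The output averages over a set $P$ of $p$ positions:

$$
f=\frac1{\gamma p}\sum_{s\in P}w\cdot\mathbf x^{L+1}_s .
$$

Here $\beta,\gamma>0$, and $p=S$ is the mean pooling of [1]. Attention is unmasked, except that a causal mask is allowed when $P=\{S\}$. The activation $\phi$ is real analytic with bounded first and second derivatives, as GELU is. The loss on each example is a nonconstant real analytic function of $f$.

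As in [1], the batches, the number of steps $T$, and $L,H,S$ stay fixed while $N\to\infty$. We write $\langle\cdot\rangle$ for an average over heads, and

$$
\mathrm{Var}(C)=\big\langle\|C_h-\langle C\rangle\|_F^2\big\rangle=\frac1{2H^2}\sum_{h,h'}\|C_h-C_{h'}\|_F^2 .
$$

The heads *collapse* if $\mathrm{Var}(\sigma)\to0$ in probability for every fixed layer, input and step.

### 2.2 Learning Rate Scalings

For $0<\varepsilon\le1$, define

$$
\mathcal O_\varepsilon(B)=B(B^\top B+\varepsilon^2I)^{-1/2}.
$$

Its limit $\mathcal O_0$ sets nonzero singular values to one and leaves the others at zero. Given batch losses $\mathcal L_t$ and momentum $\mu\in[0,1)$, each weight matrix follows

$$
B(t)=\sum_{t'\le t}\mu^{t-t'}\nabla_W\mathcal L_{t'},\qquad W(t+1)=W(t)-c_W\eta_t\,\mathcal O_\varepsilon(B(t)).
$$

The rates $\eta_t>0$ do not depend on $N$, which is the spectral form of $\mu$P [18]. The fixed multipliers $c_W\in[0,1]$ allow matrices to be slowed or frozen. They equal one for the query and key matrices of the layer under study. An *SGD step* uses $\nabla_W\mathcal L_t$ in place of $\mathcal O_\varepsilon(B(t))$.

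## 3 Infinite Limits of Orthogonalized Dynamics

### 3.1 The Rank Gap

We study any layer if $p=S$, and the last layer if $p<S$. The buffer $B(t)$ involves $b$ sequences and $n=bS$ tokens. These come from the current batch if $\mu=0$, and from all batches so far otherwise.

Let the columns of $Z\in\mathbb R^{d\times n}$ and $Q_h,K_h\in\mathbb R^{N\times n}$ be the vectors $z_s$, $\sqrt Hq_{hs}$ and $\sqrt Hk_{hs}$, stored at the step when each token was presented. Let $D_h$ be block diagonal, with a block $H\mu^{t-t'}\partial\mathcal L_{t'}/\partial A_h$ for each sequence presented at step $t'$. By the chain rule, head $h$ occupies the following rows of the query and key buffers:

$$
B_{Q,h}=H^{-1/2}K_hD_h^\top Z^\top,\qquad B_{K,h}=H^{-1/2}Q_hD_hZ^\top. \tag{1}
$$

Softmax ignores a constant added to a row. Thus $D_h$ belongs to the space $\mathcal D$ of block diagonal matrices whose rows sum to zero and vanish outside the positions $P$. Every matrix in $\mathcal D$ has rank at most

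$$
r=b\min(p,S-1).
$$

The buffers, however, stack all heads. When $Z,Q_h,K_h$ have full column rank, the two buffers have ranks

$$
r_Q=\operatorname{rank}\langle D_hD_h^\top\rangle,\qquad r_K=\operatorname{rank}\langle D_h^\top D_h\rangle .
$$

These can exceed $r$, and any excess has to be spent on differences between heads.

**Result 1 (Rank gap at any width).** *Take $\mu=\varepsilon=0$ and any weights. Suppose the eigenvalues of $Z^\top Z$ and of all $Q_h^\top Q_h$ and $K_h^\top K_h$ are at least $\lambda>0$. Let $\delta_QA_h$ and $\delta_KA_h$ be the changes in $Q_h^\top K_h$ caused by a step of size $\eta$ in $W_Q$ alone and in $W_K$ alone. Then*

$$
\mathrm{Var}(\delta_QA)\ge\tfrac12\eta^2\lambda^2(r_Q-r),\qquad \mathrm{Var}(\delta_KA)\ge\tfrac12\eta^2\lambda^2(r_K-r).
$$

The proof is in Appendix B. The distance between the matrices $D_h$ does not enter the bound.

Appendix C shows that the ranks generically take the values in Table 1. We call the generic value of $g=(r_Q+r_K-2r)/b$ the *rank gap*. It is positive unless $p=S-1$.

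| Readout | $r/b$ | $r_Q/b$ | $r_K/b$ | $g$ |
|---|---|---|---|---|
| $p=S$, any layer | $S-1$ | $S$ | $S-1$ | $1$ |
| $p<S$, last layer | $p$ | $p$ | $\min(Hp,S-1)$ | $\min(Hp,S-1)-p$ |

*Table 1: Generic ranks per sequence.*

### 3.2 Scaling the Head Dimension

To pass from Result 1 to training, we must show that the trajectory has generic ranks and that query and key updates do not cancel. We must also show that the variance reaches logits that the softmax uses.

Following [1], we measure attention learning by the effect of a layer's own query and key updates. If $\hat Z$ holds the layer inputs of the $n$ tokens under the weights at time $t$, this effect is

$$
\delta A_h(t)=H\hat Z^\top\big[W_{Q,h}(t+1)^\top W_{K,h}(t+1)-W_{Q,h}(t)^\top W_{K,h}(t)\big]\hat Z .
$$

Let $\mathcal P$ be the orthogonal projection onto $\mathcal D$. It keeps the within-sequence logits in rows $P$ and removes their row means.

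Let $\Sigma$ be the $N\to\infty$ Gram matrix of these $n$ layer inputs at initialization. It is nonsingular whenever the input tokens are linearly independent (Lemma 1).

**Result 2 (A variance floor at every step).** *Take $\varepsilon=0$ and any $\mu\in[0,1)$. Any prescribed subset of the $T$ steps may be SGD steps. Assume that $\Sigma$ is nonsingular for each $t<T$. There are constants $c,C,\tau_0>0$, independent of $N$ and of the schedule, with the following property.*

*For Lebesgue almost every schedule with $\tau=\sum_{t<T}\eta_t\le\tau_0$, with probability tending to one as $N\to\infty$, every orthogonalized step $t<T$ satisfies:*

*(a)* $\mathrm{Var}\big(\Sigma^{-1/2}\,\delta A(t)\,\Sigma^{-1/2}\big)\ge\eta_t^2\,(gb-C\tau)$.

*(b) If $g>0$, then* $\mathrm{Var}\big(\mathcal P\,\delta A(t)\big)\ge c\,\eta_t^2$.

*(c) If $g>0$ and $c_W\le c$ for all matrices preceding this attention block, then the attention matrices on the $b$ sequences obey*

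$$
\sum_x\big[\mathrm{Var}(\sigma(x,t))+\mathrm{Var}(\sigma(x,t+1))\big]\ge c\,\eta_t^2 .
$$

The proof is in Appendices C and D. We add three comments.

1. **Collapse fails.** In the first layer of a mean-pooled model, part (c) restricts only the embedding rate. All block matrices may train at full rate. The attention matrices then cannot all have deterministic limits, since exchangeability would make those limits equal across heads.
2. **The floor is renewed at each step.** It does not depend on the size of the gradient. It also applies after an SGD warm-up, during which the heads are collapsed.
3. **The rank count is sharp.** In the linearized inequality behind (a), the constant $gb$ is attained as the $D_h$ approach a common matrix of rank $r$ (Appendix D.2). For $p=1$, the same calculation shows that a fraction at least $1-1/\min(H,S-1)-O(\tau)$ of the squared, whitened key contribution is head-specific.

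### 3.3 Scaling the Damping

The map $\mathcal O_\varepsilon$ amplifies perturbations by at most $1/\varepsilon$. Subpolynomial amplification cannot separate the heads in a fixed number of steps.

**Result 3 (Collapse under subpolynomial damping).** *Suppose $0<\varepsilon\le1$ and $\log(1/\varepsilon)=o(\log N)$. Allow any fixed data, schedule, momentum and SGD steps, and let each weight matrix start either Gaussian or zero. For every fixed layer, input and step, with probability tending to one,*

$$
\max_{h,h'}\|A_h-A_{h'}\|_F\le N^{-1/2+o(1)} .
$$

Appendix E proves this by concentration and symmetry. Taking all steps to be SGD steps recovers the attention collapse of [1], with a rate. The next section shows that the hypothesis on $\varepsilon$ cannot be weakened.

## 4 A Solvable Example

Consider one attention layer with two heads and no MLP, meaning that $W_2$ is frozen at zero. The embedding and readout are Gaussian and frozen. The matrices $W_Q,W_K,W_O$ start Gaussian, and $W_V$ starts at zero. All four are trained at a constant rate $\eta$ with $\mu=0$.

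The training sequence is $(\mathbf e_1,\mathbf e_1,\mathbf e_2)$, with $\mathbf e_1,\mathbf e_2$ orthonormal. The output is read at the last position, and the loss is $\log(1+e^{-f})$. Let $\pi_h(t)$ be the total attention that head $h$ pays from that position to the two copies of $\mathbf e_1$. Initially $\pi_h\to2/3$.

**Result 4 (Specialization at infinite width).** *Fix any $\eta>0$.*

*(a) Suppose $\varepsilon\sqrt N\to0$, which includes $\varepsilon=0$. For each $t$, the larger and smaller of $\pi_1(t),\pi_2(t)$ converge in probability to constants $\pi_+(t),\pi_-(t)$. For $t\ge1$, their log-odds differ by at least $2\eta(t-1)/(1+\epsilon_{\rm LN})$. As $t\to\infty$,*

$$
\pi_+(t)\uparrow1,\qquad \pi_-(t)\downarrow0 .
$$

*(b) Suppose $\varepsilon\le N^{-a}$ for some $a>0$ along a sequence of widths. Then there is a step $t\le2\lceil1/(2a)\rceil$ at which $\pi_1(t)-\pi_2(t)$ does not tend to zero in probability.*

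Results 3 and 4(b) give the threshold for damping sequences in $[0,1]$. **Collapse holds in all the settings of Result 3 if and only if $\varepsilon=N^{-o(1)}$.**

The first step displays the mechanism. In coordinates indexed by heads and distinct tokens, the value gradient tends to a nonzero matrix of rank one. Orthogonalizing this limit gives the first update direction below. Orthogonalizing at finite $N$ and then taking the limit gives the second, up to exchanging heads:

$$
\frac1{\sqrt{10}}\begin{pmatrix}2&1\\2&1\end{pmatrix},\qquad
\frac1{\sqrt{10}}\begin{pmatrix}3&-1\\1&3\end{pmatrix}.
$$

The first rewards both heads for attending to $\mathbf e_1$. The second rewards one head for attending to each token, and Appendix F shows that this assignment is permanent. Here the rank gap lies in the value matrix. At each fixed step in (a), every trained matrix has a gradient that is either exactly zero or of order one in norm.

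## 5 Discussion

Head collapse in $\mu$P depends on the regularity of the optimizer. It extends from SGD to orthogonalized updates with subpolynomial damping, and no further in general. With exact orthogonalization and a positive rank gap, each step covered by Result 2 must push the heads apart. A mean field theory for this regime has to keep a separate attention matrix for each head, even at $N=\infty$.

**Limitations and Future Directions.** Our bounds use the fixed-batch regime of [1] and do not cover batches with more tokens than the head dimension. Result 2 needs a small total learning rate. It also excludes a null set of schedules, which an arbitrarily small random perturbation of the rates avoids. It gives a floor per step, and we prove accumulation only in Section 4.

Our count gives no gap for a causal model trained at all positions, because the first row of every $D_h$ then vanishes. It also gives none for per-head orthogonalization. Practical Muon uses finitely many Newton–Schulz iterations, which heuristically act as a damping that is exponentially small in their number. We have not proved a threshold for that algorithm or tested the effect experimentally.

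# Appendix

## A Preliminaries

Constants $c,C>0$ may change between lines and never depend on $N$.

With probability tending to one, all initial weight matrices have operator norm at most $3$. On any set of weights with bounded operator norms, the forward vectors and logits are bounded and Lipschitz in the weights, uniformly in $N$. Indeed, layer norm, softmax and $y\mapsto d^{-1/2}\phi(\sqrt d\,y)$ have dimension-free Lipschitz constants, and the remaining operations are linear or bilinear. The chain rule then bounds the backpropagated vectors and the Frobenius norms of the gradients.

**Lemma 1 (Initial kernels; standard, see [7]).** *At initialization, $Z^\top Z$, $Q_h^\top Q_h$ and $K_h^\top K_h$ converge in probability to one deterministic matrix $\Sigma$. It is nonsingular if the input tokens are linearly independent.*

*Proof.* Let $Y$ have $n$ columns and a convergent Gram matrix, and let $W$ be an independent Gaussian weight matrix. Given $Y$, the rows of $\sqrt d\,WY$ are independent $\mathcal N(0,Y^\top Y)$ vectors. The law of large numbers gives the limiting Gram matrices of $WY$, of its head blocks, and of $d^{-1/2}\phi(\sqrt d\,WY)$. Also, the columns of $WY$ are asymptotically orthogonal to any bounded vector independent of $W$.

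Apply this along the forward pass. All logits tend to zero. Each residual branch adds a deterministic positive semidefinite matrix to the limiting Gram matrix of the stream, which starts as the input Gram matrix. Layer norm asymptotically multiplies each token by a positive constant. ∎

**Lemma 2 (Rank counting).** *Let $C_0,C_1,\dots,C_H$ be $n\times n$ matrices with $\operatorname{rank}C_0\le r$. Then $\langle\|C_h-C_0\|_F^2\rangle$ is at least the sum of the $n-r$ smallest eigenvalues of $\langle C_hC_h^\top\rangle$. The same holds for $\langle C_h^\top C_h\rangle$.*

*Proof.* This is the Eckart–Young argument. Let $P_0$ project onto the orthogonal complement of the column space of $C_0$. The left side is at least $\operatorname{tr}(P_0\langle C_hC_h^\top\rangle)$, and $P_0$ has rank at least $n-r$. Transpose for the second claim. ∎

## B Proof of Result 1

Put $U=\mathcal O_0(B_Q)$, $Y_h=\sqrt H\,U_hZ$ and $C_h=Y_h^\top K_h$, so that $\delta_QA_h=-\eta C_h$. By (1), $Y_h$ equals $K_hD_h^\top$ times a matrix. Hence $\operatorname{rank}C_h\le r$, and the columns of $Y_h$ lie in the column space of $K_h$. The latter fact gives

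$$
\langle C_hC_h^\top\rangle\succeq\lambda\langle Y_h^\top Y_h\rangle=\lambda Z^\top U^\top UZ .
$$

The matrix $U^\top U$ projects onto an $r_Q$-dimensional subspace of the column space of $Z$. The right side therefore has $r_Q$ eigenvalues at least $\lambda^2$.

Apply Lemma 2 with $C_0=C_{h'}$ and average over $h'$. This gives $2\mathrm{Var}(C)\ge\lambda^2(r_Q-r)$. The argument for keys is the transpose. ∎

## C Generic Ranks Along Training

**Lemma 3.** *Fix a sequence and $N\ge S$. Suppose some weights make its $S$ layer inputs linearly independent. For almost all weights, its blocks of the $D_h$ have joint column rank $p$ and joint row rank $\min(Hp,S-1)$.*

*Proof.* These are the largest ranks possible. The model is real analytic in its weights, and a nonzero analytic function vanishes only on a null set. The scalar loss derivative is such a function, since $f$ takes all real values. It therefore suffices to attain each of the two ranks somewhere, for the matrices $\partial f/\partial A_h$.

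Choose earlier weights that make the layer inputs independent. Set the output matrices of all later residual branches to zero. Then

$$
f=f_0+\sum_h\sum_{s\in P}\sum_{s'}\sigma_{h,ss'}\,m_{hs'},
$$

where $f_0$ and the $m_{hs'}$ do not depend on the logits. Since $N\ge S$, we can prescribe all $A_h$ and $m_h$ freely. Take $m_{hs'}=s'$.

If a row of $\sigma_h$ approaches $(\mathbf e_i+\mathbf e_j)/2$, the same row of $\partial f/\partial A_h$ approaches $(i-j)(\mathbf e_i-\mathbf e_j)/4$. This includes zero, when $i=j$. The limits can be chosen independently for all rows and heads. Rank is lower semicontinuous, so it suffices to attain each rank with these limiting rows.

For the row rank, use as many distinct directions $\mathbf e_1-\mathbf e_j$, $j\ge2$, as the $Hp$ available rows allow. This gives $\min(Hp,S-1)$.

For the column rank, give $\min(p,S-1)$ rows of head 1 distinct such directions, and set all other rows to zero. If $p=S$, also make the remaining row nonzero in head 2. The horizontal concatenation of the heads now has $p$ independent rows. ∎

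**Lemma 4.** *Fix $N$ and $\varepsilon=0$. For almost every schedule, the weights $\Theta(t)$ have an absolutely continuous law for every $t\le T$.*

*Proof.* We show inductively that, on an open set of full measure, the maps $\Theta(0)\mapsto\Theta(t')$, $t'\le t$, are analytic with invertible Jacobians. Such maps are local diffeomorphisms, so preimages of null sets are null.

Fix earlier rates for which the claim holds at time $t$. Each buffer is analytic in $\Theta(0)$. On each connected component, it has constant rank outside a relatively closed null set.

Where the rank is constant, $\mathcal O_0(B)$ is analytic too. Locally it equals $B\,u(B^\top B)$, where the holomorphic function $u$ equals $z^{-1/2}$ near the positive eigenvalues and zero near the origin. Thus, for either type of step,

$$
\Theta(t+1)=\Theta(t)-\eta_tU,
$$

with $U$ independent of $\eta_t$ and analytic on an open set of full measure.

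At each point of that set, the Jacobian determinant is a polynomial in $\eta_t$ with nonzero constant term. By Fubini's theorem, for almost every $\eta_t$ it is nonzero at almost every point. The set where it is nonzero is open, which completes the induction. ∎

Under the hypothesis of Result 2, Lemma 1 makes Lemma 3 applicable for all large $N$. Ranks add over diagonal blocks. Lemma 4 therefore shows that Table 1 holds almost surely at every step. The exceptional schedules form a null set for each $N$, and we discard their countable union.

## D Proof of Result 2

### D.1 Linearizing One Step

Work on the event that the initial operator norms are at most $3$, the Gram matrices of Lemma 1 are within $\tau$ of $\Sigma$, and Table 1 holds. Its probability tends to one.

For small $\tau_0$, the weights move by at most $C\tau$ in operator norm. Thus $Z,Q_h,K_h$, whether stored or recomputed at time $t$, are within $C\tau$ of their initial values. In particular,

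$$
\Sigma_0=Z^\top Z,\qquad\Gamma_h=K_h^\top K_h,\qquad\Gamma'_h=Q_h^\top Q_h
$$

all lie between $(1-C\tau)\Sigma$ and $(1+C\tau)\Sigma$.

Fix the state at time $t$ and compute the next step with $\varepsilon>0$. Our constants will not depend on $\varepsilon$ or on the $D_h$. Letting $\varepsilon\downarrow0$ at fixed $N$ recovers the true step. Define

$$
G=\langle D_h\Gamma_hD_h^\top\rangle,\qquad R=Z^\top(ZGZ^\top+\varepsilon^2I)^{-1/2}Z .
$$

Define $R'$ in the same way from $G'=\langle D_h^\top\Gamma'_hD_h\rangle$. Both $R$ and $R'$ are positive definite.

By (1), the updates $U_Q=\mathcal O_\varepsilon(B_Q)$ and $U_K=\mathcal O_\varepsilon(B_K)$ satisfy

$$
\sqrt H\,U_{Q,h}Z=K_hD_h^\top R,\qquad\sqrt H\,U_{K,h}Z=Q_hD_hR' .
$$

The left sides are bounded, and $\Gamma_h,\Gamma_h'\succeq cI$. Hence $RD_h$ and $D_hR'$ are bounded.

Now expand $\delta A_h$. Its quadratic term is $O(\eta_t^2)$. Replacing current features by stored ones, and then $\Gamma_h,\Gamma_h'$ by $\Sigma$, costs $O(\eta_t\tau)$. Therefore

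$$
\delta A_h=-\eta_t\,(RD_h\Sigma+\Sigma D_hR')+O(\eta_t\tau). \tag{2}
$$

### D.2 The Leading Constant

After whitening, the two main terms in (2) are

$$
X_h=\Sigma^{-1/2}RD_h\Sigma^{1/2},\qquad Y_h=\Sigma^{1/2}D_hR'\Sigma^{-1/2}.
$$

Let a circle denote subtraction of the head average. Positivity of $R$ and $R'$ gives

$$
\operatorname{tr}(X_h^{\circ\top}Y_h^\circ)=\operatorname{tr}(D_h^{\circ\top}RD_h^\circ R')\ge0 .
$$

Hence $\mathrm{Var}(X+Y)\ge\mathrm{Var}(X)+\mathrm{Var}(Y)$, so the query and key updates cannot cancel.

Since $RGR=Z^\top U_Q^\top U_QZ$, we have

$$
\langle X_hX_h^\top\rangle\succeq(1-C\tau)\,\Sigma^{-1/2}Z^\top U_Q^\top U_QZ\,\Sigma^{-1/2}.
$$

As $\varepsilon\downarrow0$, $U_Q^\top U_Q$ tends to a projection onto an $r_Q$-dimensional subspace of the column space of $Z$. The limiting right side thus has $r_Q$ eigenvalues at least $1-C\tau$.

The mean $\langle X\rangle$ has rank at most $r$, because $\langle D\rangle\in\mathcal D$. Lemma 2 and the transposed argument give

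$$
\liminf_{\varepsilon\downarrow0}\mathrm{Var}(X)\ge(1-C\tau)(r_Q-r),\qquad
\liminf_{\varepsilon\downarrow0}\mathrm{Var}(Y)\ge(1-C\tau)(r_K-r).
$$

Because $\mathrm{Var}^{1/2}$ is a seminorm, (2) now proves part (a).

**Sharpness.** Take $\varepsilon=0$ and all Gram matrices equal to $I$. Let the $D_h$ tend to a common $D\in\mathcal D$ of rank $r$, while keeping their generic joint ranks. Then $\langle\|X_h\|_F^2\rangle=r_Q$, and $\langle X\rangle$ has rank at most $r$ and operator norm at most one. Moreover,

$$
\operatorname{tr}(\langle X\rangle^\top D)=\operatorname{tr}\big(\langle D_hD_h^\top\rangle^{1/2}\big)+o(1),
$$

which tends to the sum of the singular values of $D$. Von Neumann's trace inequality forces $r$ singular values of $\langle X\rangle$ to tend to one. Hence $\mathrm{Var}(X)\to r_Q-r$, and likewise $\mathrm{Var}(Y)\to r_K-r$. One of these limits is zero by Table 1, so $\mathrm{Var}(X+Y)\to gb$.

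### D.3 The Logits Used by the Softmax

The matrices $R,R'$ mix different sequences and can be arbitrarily ill-conditioned. The next lemma prevents them from moving all the variance into unused logits.

**Lemma 5 (Separation of scales).** *Fix $k,c,C$. There is $c'>0$ with the following property. Suppose a $k\times k$ matrix $\mathcal T$ and positive numbers $m_1,\dots,m_k$ satisfy*

$$
y^\top\mathcal Ty\ge c\sum_i\frac{y_i^2}{m_i}\quad\text{for all }y,\qquad|\mathcal T_{ij}|\le\frac C{\max(m_i,m_j)} .
$$

*Then $|\mathcal Ty|^2\ge c'\sum_iy_i^2/m_i^2$ for all $y$.*

*Proof.* Otherwise there is a sequence of instances with $y_i=m_iz_i$, $|z|=1$ and $\mathcal Ty\to0$. Pass to a subsequence on which $z\to z^*$ and every ratio $m_i/m_j$ converges in $[0,\infty]$.

Choose $i_*$ with $z^*_{i_*}\ne0$ such that $m_j/m_{i_*}$ stays bounded whenever $z^*_j\ne0$. Let $J$ contain the indices for which this ratio has a finite positive limit. For $i\in J$,

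$$
(\mathcal Ty)_i=\sum_j(\mathcal T_{ij}m_j)z_j,\qquad|\mathcal T_{ij}m_j|\le C\min(1,m_j/m_i).
$$

Each term with $j\notin J$ tends to zero, since either $m_j/m_i\to0$ or $z_j\to0$. Thus $(\mathcal Ty_J)_i\to0$ for $i\in J$, where $y_J$ is the restriction of $y$ to $J$.

Multiply by the bounded numbers $y_i/m_{i_*}$ and sum over $J$. This gives $y_J^\top\mathcal Ty_J/m_{i_*}\to0$. The first hypothesis bounds the same quantity below by $cz_{i_*}^2$, a contradiction. ∎

To apply the lemma, put

$$
E=(\langle D_hD_h^\top\rangle+\varepsilon^2I)^{1/2},\qquad F=(\langle D_h^\top D_h\rangle+\varepsilon^2I)^{1/2}.
$$

Writing $Z$ as an isometry times $\Sigma_0^{1/2}$ shows that

$$
R=\Sigma_0^{1/2}(\Sigma_0^{1/2}G\Sigma_0^{1/2}+\varepsilon^2I)^{-1/2}\Sigma_0^{1/2},
\qquad R^{-1}\Sigma_0R^{-1}=G+\varepsilon^2\Sigma_0^{-1}.
$$

Hence $cE^2\preceq R^{-2}\preceq CE^2$. The first inequality bounds $\|ER\|$. The second bounds $R$ below, by operator monotonicity of the square root. Treating $R'$ in the same way, we obtain

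$$
\|ER\|\le C,\quad R\succeq cE^{-1},\qquad\|FR'\|\le C,\quad R'\succeq cF^{-1}. \tag{3}
$$

For each sequence, $E$ preserves the space of vectors supported on its positions $P$. Similarly, $F$ preserves the space of zero-sum vectors supported on that sequence. Choose orthonormal eigenbases $u_i$ and $v_j$ of these spaces, with eigenvalues $e_i$ and $f_j$. The matrices $u_iv_j^\top$, with both factors from the same sequence, form an orthonormal basis of $\mathcal D$.

On $\mathcal D$, define

$$
\mathcal T(D)=\mathcal P(RD\Sigma+\Sigma DR'),\qquad m_{ij}=\min(e_i,f_j).
$$

Write $D_{ij}$ for coordinates in this basis. By (3),

$$
\operatorname{tr}(D^\top\mathcal TD)\ge c\sum_{ij}D_{ij}^2\Big(\frac1{e_i}+\frac1{f_j}\Big)\ge c\sum_{ij}\frac{D_{ij}^2}{m_{ij}},
$$

$$
|\mathcal T_{ij,kl}|\le\frac C{\max(e_i,e_k)}+\frac C{\max(f_j,f_l)}\le\frac{2C}{\max(m_{ij},m_{kl})}.
$$

The dimension of $\mathcal D$ is fixed. Applying Lemma 5 to each $D_h^\circ$ and averaging gives

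$$
\mathrm{Var}(\mathcal TD)\ge c'\max\{\mathrm{Var}(E^{-1}D),\mathrm{Var}(DF^{-1})\}.
$$

As $\varepsilon\downarrow0$, $E^{-1}\langle D_hD_h^\top\rangle E^{-1}$ tends to a projection of rank $r_Q$. The analogous matrix for $F$ tends to a projection of rank $r_K$. By Lemma 2, the lower limit of the maximum is at least $\max(r_Q-r,r_K-r)\ge1$. Equation (2) now proves (b), after decreasing $\tau_0$.

For (c), the true change of the logits differs from $\delta A_h$ only because the layer inputs move. This contributes at most $C\eta_t\max c_W$, where the maximum is over preceding matrices. When that maximum is small enough, (b) implies

$$
\mathrm{Var}(\mathcal PA(t))^{1/2}+\mathrm{Var}(\mathcal PA(t+1))^{1/2}\ge c\,\eta_t .
$$

The logits are bounded, and softmax has a Lipschitz inverse on bounded zero-sum rows. The pairwise formula for $\mathrm{Var}$ transfers the bound to $\sigma$. ∎

## E Proof of Result 3

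Write the random initial weights as $\omega/\sqrt d$, with $\omega$ standard Gaussian. We use three standard facts.

- A real $\Lambda$-Lipschitz function on a subset of Euclidean space has a $\Lambda$-Lipschitz extension to the whole space.
- Such an extension, evaluated at $\omega$, differs from its median by more than $\Lambda u$ with probability at most $2e^{-u^2/2}$ [16].
- A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm.

Applying the third fact to $x/\sqrt{x^2+\varepsilon^2}$ and $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$ shows that $\mathcal O_\varepsilon$ is $\varepsilon^{-1}$-Lipschitz.

Permutations of heads and of MLP hidden units act isometrically on $\omega$ and commute with training. Call a quantity *tame* on an event if it is $N^{-1/2+o(1)}$-Lipschitz in $\omega$ there. We construct a permutation-invariant event $\Omega$, of probability tending to one, on which the whole computation is tame.

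Start with the event that all initial operator norms are at most $3$. The initial weights are tame on it. Throughout the $T$ steps, all operator norms and all forward and backward vectors are bounded.

The computation consists of a fixed number of vector and matrix operations. With one exception, each is $N^{o(1)}$-Lipschitz on these bounded sets, and so preserves tameness. The exception is the backward MLP product $\phi'(\sqrt d\,a)\odot y$. Here $a=W_1\mathrm{LN}(\tilde{\mathbf x})$, and $y$ is $W_2^\top$ applied to a backward vector. The Lipschitz constant of this product is at most $C(1+\sqrt d\,\|y\|_\infty)$.

Suppose inductively that $y$ is tame on $\Omega$, with constant $\Lambda$. Symmetry among hidden units and $|y|\le C$ give

$$
\mathbb E[y_j^2\mathbf 1_\Omega]\le C/d .
$$

By Markov's inequality, a Lipschitz extension of $y_j$ has median $O(d^{-1/2})$. Concentration and a union bound show that, outside a subset of $\Omega$ of probability at most $2/d$,

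$$
\|y\|_\infty\le Cd^{-1/2}+2\Lambda\sqrt{\log d}=N^{-1/2+o(1)} .
$$

Add this invariant condition to $\Omega$. The product is then tame, and the induction continues.

Finally, each entry of $A_h-A_{h'}$ is tame on $\Omega$ and changes sign when the two heads are exchanged. Extend it to the whole space and antisymmetrize under that exchange. This preserves its values on $\Omega$ and its Lipschitz bound, and makes zero a median. Concentration with $u=\log N$ completes the proof. ∎

## F Proof of Result 4

### F.1 Exact Reduction

Let $z_1,z_2$ be the normalized embeddings of the two distinct tokens, and put $Z=[z_1,z_2]$. Then $\Sigma_0=Z^\top Z\to\varsigma^2I$, where $\varsigma^2=1/(1+\epsilon_{\rm LN})$. Define

$$
q_h=(W_Qz_2)_h,\quad\kappa_h=(W_K(z_1-z_2))_h,\quad o_h=(W_O^\top w)_h,\quad V_h=(W_VZ)_h .
$$

The log-odds of $\pi_h$ is $\log2+\theta_h$, where $\theta_h=2q_h\cdot\kappa_h$. With $\boldsymbol\pi_h=(\pi_h,1-\pi_h)^\top$, the output is

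$$
f=f_0+\frac\beta\gamma\sum_ho_h^\top V_h\boldsymbol\pi_h ,
$$

where $f_0$ does not change during training.

Put $\Delta=\beta/[\gamma(1+e^f)]$ and $\varepsilon'=\varepsilon/\Delta$. At each fixed step, $\Delta$ is bounded away from zero with probability tending to one.

The gradients of $W_Q,W_K,W_O$ have rank at most one, and

$$
-\nabla_{W_V}\mathcal L=\Delta\,[o_h\boldsymbol\pi_h^\top]_h\,Z^\top .
$$

Since $V_h(0)=0$, induction gives $o_h=\rho_h\hat o_h$ and $V_h=\hat o_hv_h^\top$. Here $\hat o_h$ is a fixed unit vector and $v_h\in\mathbb R^2$. Set

$$
\psi_h=\pi_h(1-\pi_h)\rho_h(v_{h1}-v_{h2}),\qquad
M=\begin{pmatrix}\rho_1\boldsymbol\pi_1^\top\\\rho_2\boldsymbol\pi_2^\top\end{pmatrix}.
$$

Note that $\det M=\rho_1\rho_2(\pi_1-\pi_2)$. The simultaneous updates are exactly

$$
\begin{pmatrix}v_1^\top\\v_2^\top\end{pmatrix}\mathrel{+}=\eta\,\mathcal O_{\varepsilon'}(M\Sigma_0^{1/2})\Sigma_0^{1/2},
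$$

$$
\rho_h\mathrel{+}=\alpha_O\,v_h\cdot\boldsymbol\pi_h,\qquad q_h\mathrel{+}=\alpha_Q\psi_h\kappa_h,\qquad\kappa_h\mathrel{+}=\alpha_K\psi_hq_h .
$$

The normalizers are

$$
\alpha_O=\frac{\eta|w|^2}{\big(|w|^2\sum_h(v_h\cdot\boldsymbol\pi_h)^2+\varepsilon'^2\big)^{1/2}},\qquad
\alpha_Q=\frac{\eta|z_2|^2}{\big(|z_2|^2\sum_h\psi_h^2|\kappa_h|^2+\varepsilon'^2/4\big)^{1/2}} .
$$

The formula for $\alpha_K$ replaces $z_2,\kappa_h$ by $z_1-z_2,q_h$. At $t=0$, the three corresponding gradients vanish and only $v$ is updated.

These equations close on the states $\mathbf s_h=(\rho_h,v_h,|q_h|^2,|\kappa_h|^2,\theta_h)$, because

$$
\theta_h\mathrel{+}=2\psi_h(\alpha_Q|\kappa_h|^2+\alpha_K|q_h|^2)+\alpha_Q\alpha_K\psi_h^2\theta_h, \tag{4}
$$

$$
|q_h|^2\mathrel{+}=\alpha_Q\psi_h\theta_h+\alpha_Q^2\psi_h^2|\kappa_h|^2, \tag{5}
$$

and similarly for $|\kappa_h|^2$.

Initially $\mathbf s_h\to(2^{-1/2},0,\varsigma^2/2,\varsigma^2,0)$. Given $Z$ and $w$, the two heads are independent and identically distributed. The central limit theorem gives $|\mathbf s_1-\mathbf s_2|=O_{\mathbb P}(N^{-1/2})$. It also shows that $\sqrt N(\theta_1-\theta_2)$ has a nondegenerate Gaussian limit.

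### F.2 Complete Specialization

Assume $\varepsilon\sqrt N\to0$, and label the heads so that $\pi_1(0)>\pi_2(0)$. For a real $2\times2$ matrix $G$ with positive determinant,

$$
\mathcal O_0(G)=\frac1{\sqrt{\|G\|_F^2+2\det G}}
\begin{pmatrix}G_{11}+G_{22}&G_{12}-G_{21}\\G_{21}-G_{12}&G_{11}+G_{22}\end{pmatrix}. \tag{6}
$$

The right side extends continuously to nonzero matrices of determinant zero.

At $t=0$ and $t=1$, the matrix $M$ has its initial value. Its determinant is positive, and its smaller singular value has order $N^{-1/2}$ in probability. The damping is therefore negligible, and the limiting value update is given by (6).

Consider the deterministic recursion that uses (6) at every step, with $\Sigma_0=\varsigma^2I$, $|w|=1$ and $\varepsilon'=0$. We claim that, for $t\ge1$,

$$
\theta_1\ge0\ge\theta_2,\quad0<\rho_2<3\rho_1,\quad v_1=(\xi,\zeta),\quad v_2=(-\zeta,\xi),\quad-\xi<\zeta<\xi/2 . \tag{7}
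$$

The first two conditions hold at $t=0$ as well. The first gives $\pi_1\ge2/3\ge\pi_2$.

By (6), the increment of $(\xi,\zeta)$ is a positive multiple of

$$
(\xi',\zeta')=\big(\rho_1\pi_1+\rho_2(1-\pi_2),\ \rho_1(1-\pi_1)-\rho_2\pi_2\big).
$$

This vector lies in the convex cone appearing in (7), since

$$
\xi'-2\zeta'=\rho_1(3\pi_1-2)+\rho_2(1+\pi_2)>0,\qquad\xi'+\zeta'\ge\rho_1-\rho_2/3>0 .
$$

That establishes (7) at $t=1$ and preserves its conditions on $v$ afterwards.

Next, (7) gives $v_1\cdot\boldsymbol\pi_1\ge\xi/3$ and $0\le v_2\cdot\boldsymbol\pi_2\le\xi$. Thus $\rho_1$, $\rho_2$ and $3\rho_1-\rho_2$ are nondecreasing. Finally, (7) gives $\psi_1>0>\psi_2$. By (4), $\theta_1$ strictly increases and $\theta_2$ strictly decreases from $t=1$ onward. This proves (7).

The limiting $\det M$ is therefore positive for $t\ge2$, and the denominators of all normalizers are positive for $t\ge1$. By continuity, the finite-width states converge in probability to this recursion at every fixed step.

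By (5) and its counterpart, $|\kappa_h|$ is nondecreasing, so $|\kappa_h|\ge\varsigma$. Equation (4) shows that each step $t\ge1$ increases $|\theta_h|$ by at least $2\eta\varsigma^2\nu_h$, where

$$
\nu_h=\frac{|\psi_h||\kappa_h|}{(\psi_1^2|\kappa_1|^2+\psi_2^2|\kappa_2|^2)^{1/2}} .
$$

Since $\nu_1+\nu_2\ge1$, we get $\theta_1-\theta_2\ge2\eta\varsigma^2(t-1)$.

Suppose that one $\theta_h$ stayed bounded. Then $|\psi_h||\kappa_h|$ would be bounded below, since $\rho_h$ and $\xi\pm\zeta$ are nondecreasing. The other logit would grow at least linearly in absolute value. Its factor $\pi(1-\pi)$ would decay exponentially, while all weights grow at most linearly. Hence $\nu_h\to1$, which forces $|\theta_h|\to\infty$, a contradiction. Both logits therefore diverge, proving (a).

### F.3 Any Polynomially Small Damping Suffices

Let $\varepsilon\to0$. Near a rank-one matrix, let $s,\mathbf u,\mathbf v$ be the top singular value and vectors of $G=M\Sigma_0^{1/2}$. Write $\perp$ for rotation by $90^\circ$. Then

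$$
\mathcal O_{\varepsilon'}(G)=\frac{s}{\sqrt{s^2+\varepsilon'^2}}\mathbf u\mathbf v^\top+k\,\mathbf u^\perp\mathbf v^{\perp\top},\qquad
k=\frac{\det G}{\sqrt{(\det G)^2+s^2\varepsilon'^2}},
$$

with $0/0$ read as zero. Regard $k\in[-1,1]$ as a free input to each step, and regard $\Sigma_0,|w|,\varepsilon'$ as parameters.

Let $\mathbf s^*(t)$ be the trajectory with $k=0$ and with the limiting initial state and parameters. Its two heads are equal, and each value increment is a positive multiple of $\boldsymbol\pi$. By induction it has $\theta\ge0$, and for $t\ge1$ it has $v_{h1}>v_{h2}>0$ and $\psi_h>0$.

The step map is thus smooth near $\mathbf s^*(t)$, uniformly in $k$. At $t=0$ it updates only $v$.

Write $\delta_t=|\mathbf s_1(t)-\mathbf s_2(t)|$ and $\chi_t=|\theta_1(t)-\theta_2(t)|$. For states near $\mathbf s^*(t)$ and parameters near their limits, we claim that

$$
\delta_{t+1}\le C(\delta_t+|k_t|),\qquad
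|k_t|\le C(\chi_{t+2}+\delta_t),\qquad
\chi_t\le C\varepsilon|k_t|\ \text{ if }|k_t|\le\tfrac12 . \tag{8}
$$

The first inequality holds because equal heads remain equal when $k_t=0$. The third follows from the formula for $k$ and from $\det M=\rho_1\rho_2(\pi_1-\pi_2)$.

For the second inequality, first suppose the heads are equal at time $t$. The input $k_t$ affects only $v_1$ and $v_2$, and it affects them by opposite amounts. Its direction is close to that of $(\pi-1,\pi)$, whose coordinates differ by one. At time $t+1$, we therefore have

$$
|\psi_1-\psi_2|\ge c|k_t|,\qquad\psi_1+\psi_2\ge c .
$$

The other state variables remain equal across heads. By (4),

$$
\theta_1(t+2)-\theta_2(t+2)=(\psi_1-\psi_2)\big[2\alpha_Q|\kappa|^2+2\alpha_K|q|^2+\alpha_Q\alpha_K(\psi_1+\psi_2)\theta\big].
$$

The bracket is bounded below near the reference trajectory, where $\theta\ge0$. The two-step map to $\theta(t+2)$ does not involve $k_{t+1}$, and it is smooth because $\psi_1+\psi_2\ge c$. Allowing unequal heads at time $t$ thus adds an error of at most $C\delta_t$. This proves (8).

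Now assume $\varepsilon\le N^{-a}$ and set $J=\lceil1/(2a)\rceil$. Suppose that $\chi_t\to0$ in probability for all $t\le2J$. The second inequality in (8) and continuity give, inductively,

$$
\mathbf s(t)\to\mathbf s^*(t),\qquad k_t\to0\qquad(t\le2J-2).
$$

Hence all of (8) applies at these steps with probability tending to one.

Put $\bar\chi_t=\max_{t'\le t}\chi_{t'}$. The first two inequalities give $\delta_t+|k_t|\le C(\delta_0+\bar\chi_{t+2})$. The third then gives

$$
\bar\chi_t\le C\varepsilon(\delta_0+\bar\chi_{t+2})\qquad(t\le2J-2).
$$

Iterating $J$ times, and using $\varepsilon^J\le N^{-1/2}$, we find

$$
\chi_0\le C\varepsilon\delta_0+C\varepsilon^J\bar\chi_{2J}=o_{\mathbb P}(N^{-1/2}).
$$

This contradicts the nondegenerate Gaussian limit in Appendix F.1. So some $\chi_t$ with $t\le2J$ does not tend to zero in probability. The logits are bounded at each fixed step with probability tending to one, so the same is true of $\pi_1(t)-\pi_2(t)$. This proves (b). ∎
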